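\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\xs}{\tilde{x}^*}

\begin{document}
\title{Quantized Consensus ADMM under Convex Constraints: A One-Cell Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantized consensus ADMM minimizes a sum of convex functions over a network whose agents exchange vectors rounded to resolution $\Delta$. Its stability under constraints has been shown only for axis-parallel boxes. We ask which other constraint sets it can handle, and find a sharp threshold. If the feasible set contains an axis-parallel cube of side $\Delta$, the agents' time averages agree in the limit on every connected network. For a polytope, or given any larger cube, the iteration becomes periodic after finitely many steps. The consensus error is $O(\sqrt{\Delta})$, with a constant that does not depend on the network size, and the exponent cannot be improved. In contrast, for every $\theta<1$ there is a rotated box containing a cube of side $\theta\Delta$ on which two agents with strongly convex quadratic objectives disagree forever, even on average. On such boxes the algorithm can run any counter machine, so its convergence is undecidable. Both limitations disappear when only one agent enforces the constraint: the iteration is then eventually periodic, with error $O(\Delta)$, for every closed convex set.
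\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} estimation and learning tasks ask a network of agents to agree on a vector that must obey a constraint. Mixture weights lie in a simplex, resource allocations in a polytope, and covariance estimates in a cone. Such tasks have the form
\begin{align}
\label{eqn:problem}
\min_{\tilde{x}\in\R^M}\ \sum_{i=1}^N f_i(\tilde{x}),\qquad f_i=g_i+h_i,
\end{align}
where $f_i$ is known to agent $i$ alone, $g_i$ is smooth, and $h_i$ may be the indicator function $I_\X$ of a convex set $\X$. Over digital links the agents can exchange only quantized values. A rounded feasible point is in general infeasible, so the shape of $\X$ may interact with the quantizer.

Early methods for quantized communication were based on subgradients \cite{NOOT} and dual averaging \cite{Yuan}. Zhu, Hong and Chen \cite{ZHC} proposed the quantized consensus ADMM (QC-ADMM), which applies a fixed rounding quantizer to the decentralized alternating direction method of multipliers \cite{Shi}. Their theorem on non-smooth objectives has a hypothesis on the trajectory, which for a compact constraint set amounts to boundedness of the multipliers. They verify it for the $\ell_1$-norm and, by a coordinatewise argument, for axis-parallel boxes. Zhu and Chen showed for scalar averaging that the iteration either converges or enters a cycle on which all agents have the same mean \cite{ZC1}. They extended this to an interval constraint \cite{ZC2} and to one-bit messages \cite{ZC3}.

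More recent guarantees concern different algorithms. Some refine the quantizer during the run \cite{QGADMM,MSL}, and some call a quantized averaging protocol within every iteration \cite{Du,Han}. Bastianello \emph{et al.} \cite{Bastianello} bound the effect of persistent errors on an edge-based ADMM, assuming that its iteration map is metrically subregular on the whole state space. None of these results determines what the QC-ADMM does on a general convex set.

This paper asks whether the box in \cite{ZHC} is needed. We show that it can be replaced by any convex set that is at least one quantization cell wide (Theorem \ref{thm:wide}). The error is then of order $\sqrt{\Delta}$ in the worst case, so the $O(\Delta)$ bound stated in \cite[Theorem 3]{ZHC} does not hold for general constraints. No fraction of a cell suffices. Below the threshold, even a rotated box can make the multipliers grow linearly, and the hypothesis of \cite{ZHC} becomes undecidable (Theorem \ref{thm:narrow}). Finally, we show that these effects come from enforcing the constraint more than once. If all agents but one ignore it, the algorithm is stable with error $O(\Delta)$, whatever the set (Theorem \ref{thm:single}).

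Our positive results use the standard Lyapunov function of the ADMM \cite{Boyd,HeYuan}. Bounding multipliers through a Slater point is a familiar device for dual methods \cite{NO}; here we determine the exact margin that rounding requires. Rounded linear systems are known to be hard to predict. Reachability is PSPACE-complete for hyperbolic systems under fixed-point rounding \cite{Baier}, and undecidable under floating-point rounding, where counters can be stored in exponents \cite{LOPS}. We also encode counter machines, but we use a fixed lattice, bounded messages and the proximal steps of a strongly convex problem.

Section \ref{sec:prelim} recalls the algorithm and proves two lemmas, and Section \ref{sec:main} contains the three theorems. Section \ref{sec:examples} works out two small examples exactly. Open questions are listed in Section \ref{sec:conclusion}.

{\it Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_G^2=x^TGx$, and $G^\dagger$ for the pseudoinverse. The all-one vector in $\R^n$ is $1_n$, and ${\bf 1}=1_N\otimes I_M$. A \emph{cube of side $w$} always means an axis-parallel cube $c+[-w/2,w/2]^M$, with an arbitrary center $c$. A \emph{rotated box} is the image of a product of compact intervals under an orthogonal map. The letter $C$ denotes constants that do not depend on the iteration index.

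\section{Quantized Consensus ADMM}
\label{sec:prelim}
\subsection{Problem Setting and Assumptions}
The $N\geq2$ agents are the vertices of a fixed connected undirected graph, and agent $i$ has degree $d_i$. Let $W$, $L_-$ and $L_+$ be the Kronecker products with $I_M$ of the degree matrix, the Laplacian and the signless Laplacian. Both $L_\pm$ are positive semidefinite, and $L_++L_-=2W$. The column space of $L_-$ consists of the vectors whose $N$ blocks sum to zero. The following assumptions hold throughout.

\begin{assumption}
Each $g_i:\R^M\to\R$ is $m_{g_i}$-strongly convex, with $m_{g_i}>0$, and has an $M_{g_i}$-Lipschitz gradient.
\end{assumption}
\begin{assumption}
Each $h_i$ is closed, proper and convex, and the feasible set $\X=\bigcap_i\operatorname{dom}h_i$ is nonempty.
\end{assumption}

Problem (\ref{eqn:problem}) then has a unique solution $\xs$. Given the algorithm parameter $\rho>0$ and the resolution $\Delta>0$, put
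$$m=\sum_i m_{g_i},\qquad \beta_i=M_{g_i}+2\rho d_i,\qquad \kappa^2=\sum_i\frac{m_{g_i}}{m}\Big(\frac{\beta_i}{m_{g_i}}\Big)^2,\qquad r=\frac{\sqrt{M}\Delta}{2}.$$
Thus $\kappa$ is a weighted mean of local quantities.

\subsection{The QC-ADMM and Its Limits}
The quantizer $Q$ rounds each entry to the nearest multiple of $\Delta$, with ties rounded up. Hence $x-Q(x)$ has entries in $[-\Delta/2,\Delta/2)$. Agent $i$ sends the message $q_i^k=Q(x_i^k)$, whose error $e_i^k=q_i^k-x_i^k$ has norm at most $r$. The QC-ADMM \cite{ZHC} starts from any $x^0$ and any $\alpha^0$ with $\sum_i\alpha_i^0=0$, and iterates
\begin{equation}
\label{eqn:alg}
\begin{aligned}
x\text{-update:}&\quad\nabla g(x^{k+1})+s^{k+1}+2\rho Wx^{k+1}+\alpha^k-\rho L_+q^k=0,\qquad s_i^{k+1}\in\partial h_i(x_i^{k+1}),\\
\alpha\text{-update:}&\quad\alpha^{k+1}=\alpha^k+\rho L_-q^{k+1},
\end{aligned}
\end{equation}
where $g(x)=\sum_ig_i(x_i)$. For two agents and $\rho=\frac12$ this reads
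\begin{equation}
\label{eqn:two}
x_i^{k+1}=\argmin_x\ f_i(x)+\frac12\Big\|x-\frac{q_1^k+q_2^k}{2}+\alpha_i^k\Big\|^2,\qquad
\alpha_1^{k+1}=-\alpha_2^{k+1}=\alpha_1^k+\frac{q_1^{k+1}-q_2^{k+1}}{2}.
\end{equation}

Convergence, as asserted in \cite{ZHC}, can fail even without constraints. For instance, take $\Delta=1$, $f_1=\frac12(x-\frac34)^2$, $f_2=\frac12(x-\frac14)^2$, $x^0=(0,1)$ and $\alpha^0=0$ in (\ref{eqn:two}). The messages then alternate between $(0,1)$ and $(1,0)$. We therefore adopt the goal of \cite{ZC1,ZC2}, and say that a run \emph{settles} if $(q^k,\alpha^k)$ is eventually periodic.

The running averages $\bar{q}^k=\frac1k\sum_{l=1}^kq^l$ satisfy
\begin{equation}
\label{eqn:avg}
\rho L_-\bar{q}^k=(\alpha^k-\alpha^0)/k.
\end{equation}
So in a run that settles, all agents have the same mean $\tilde{x}_Q^*$ over a period. We call it the \emph{consensus value}. We measure accuracy by the mean square error of the messages,
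$$\mathcal{E}_k=\frac1k\sum_{l=1}^k\sum_i\frac{m_{g_i}}{m}\|q_i^l-\xs\|^2.$$
If the run settles, Jensen's inequality gives $\|\tilde{x}_Q^*-\xs\|^2\leq\lim_k\mathcal{E}_k$.

The hypothesis of \cite[Theorem 3]{ZHC} is that $x^{k+1}$ stays within a bounded distance of the update computed from the same state without the $h_i$. When all $h_i=I_\X$ with $\X$ compact, $x^k$ and $q^k$ are bounded. The hypothesis then holds if and only if $\alpha^k$ is bounded.

\subsection{An Energy Inequality}
Put $y_i^k=\nabla g_i(x_i^k)-2\rho d_ie_i^k$, so that
\begin{equation}
\label{eqn:y}
\|y_i^k-\nabla g_i(q_i^k)\|\leq\beta_ir.
\end{equation}
Substituting $x^{k+1}=q^{k+1}-e^{k+1}$ and $2W=L_++L_-$ into (\ref{eqn:alg}) gives
\begin{equation}
\label{eqn:opt}
y^{k+1}+s^{k+1}+\alpha^{k+1}+\rho L_+(q^{k+1}-q^k)=0.
\end{equation}
A \emph{center} is a pair $(c,\hat\alpha)\in\R^M\times\R^{NM}$ with $\sum_i\hat\alpha_i=0$. Given a center, define
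$$V_k=\frac{\rho}{2}\|q^k-{\bf 1}c\|_{L_+}^2+\frac{1}{2\rho}\|\alpha^k-\hat\alpha\|^2_{L_-^\dagger},\qquad D_k=\frac{\rho}{2}\|q^{k+1}-q^k\|_{L_+}^2.$$
The vector $\alpha^k-\hat\alpha$ stays in the column space of $L_-$, on which $L_-^\dagger$ is positive definite. Hence $\|\alpha^k-\hat\alpha\|^2\leq CV_k$.

\begin{lemma}
\label{lem:energy}
For every center and every $k\geq0$,
\begin{equation}
\label{eqn:energy}
V_k-V_{k+1}\geq D_k+\sum_i(y_i^{k+1}+s_i^{k+1}+\hat\alpha_i)^T(q_i^{k+1}-c).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take the inner product of (\ref{eqn:opt}) with $q^{k+1}-{\bf 1}c$. The $\alpha$-update gives
$$(\alpha^{k+1}-\hat\alpha)^T(q^{k+1}-{\bf 1}c)=\frac1\rho(\alpha^{k+1}-\hat\alpha)^TL_-^\dagger(\alpha^{k+1}-\alpha^k).$$
Apply $2u^TG(u-v)=\|u\|_G^2-\|v\|_G^2+\|u-v\|_G^2$ with $G=L_-^\dagger$ and with $G=L_+$. Dropping the term $\frac1{2\rho}\|\alpha^{k+1}-\alpha^k\|^2_{L_-^\dagger}$ leaves (\ref{eqn:energy}).
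\end{IEEEproof}

\begin{lemma}
\label{lem:settle}
A run settles if, for some center, some $\tau>0$ and all $k$,
\begin{equation}
\label{eqn:drift}
V_k-V_{k+1}\geq\tau\left(\|s^{k+1}\|+\|q^{k+1}\|+D_k\right)-C.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Whenever $V_{k+1}\geq V_k$, each of $\|s^{k+1}\|$, $\|q^{k+1}\|$ and $D_k$ is at most $C/\tau$. Then (\ref{eqn:y}) and (\ref{eqn:opt}) bound $\alpha^{k+1}$, so $V_{k+1}$ is at most a constant $\bar{V}$. By induction, $V_k\leq\max\{V_0,\bar{V}\}$ for all $k$. Thus $\alpha^k$ is bounded, and by (\ref{eqn:drift}) so is $q^k$. Since $q^k\in\Delta\mathbb{Z}^{NM}$ and $\alpha^k\in\alpha^0+\rho\Delta\mathbb{Z}^{NM}$, the run visits finitely many states. Each state determines the next, so the run is eventually periodic.
\end{IEEEproof}

\section{The QC-ADMM under General Convex Constraints}
\label{sec:main}
\subsection{Convergence Results: Sets at Least One Cell Wide}
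The error will be governed by the cost of keeping half a cell away from the boundary. If $\X$ contains a cube of side $w$, define
\begin{equation}
\label{eqn:eps}
h_i^w(c)=\max_{\|v\|_\infty\leq w/2}h_i(c+v),\qquad
\varepsilon_w=\frac1m\min_c\sum_i\left(g_i(c)+h_i^w(c)-f_i(\xs)\right).
\end{equation}
The maximum is attained at a vertex, so $h_i^w$ is closed and convex. The minimum is therefore finite and attained at a unique point $c_w$. For $\Delta\leq w$, convexity at the point $\xs+\frac{\Delta}{w}(c_w-\xs)$ gives
\begin{equation}
\label{eqn:linear}
\varepsilon_\Delta\leq\frac{\Delta}{w}\,\varepsilon_w.
\end{equation}
Like $\kappa^2$, the quantity $\varepsilon_w$ is a weighted mean over the agents.

\begin{theorem}
\label{thm:wide}
Suppose that $\X$ contains a cube of side $\Delta$. Then every run of the QC-ADMM has the following properties.
\begin{enumerate}
\item {\it Consensus error:} for a center that depends only on the objectives and $\Delta$, and for all $k\geq1$,
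$$\mathcal{E}_k\leq4\varepsilon_\Delta+\frac{\kappa^2M\Delta^2}{4}+\frac{2V_0}{mk}.$$
\item {\it Agreement:} $\|\bar{q}_i^k-\bar{q}_j^k\|=O(k^{-1/2})$ for all agents $i$ and $j$.
\item {\it Settling:} if $\X$ contains a cube of side greater than $\Delta$, or if all $h_i=I_\X$ and $\X$ is a polytope, then the run settles, and
$$\|\tilde{x}_Q^*-\xs\|\leq2\sqrt{\varepsilon_\Delta}+\tfrac12\kappa\sqrt{M}\Delta.$$
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We omit the superscript $k+1$ on $x_i,q_i,e_i,y_i$ and $s_i$.

{\it Consensus error:} Since $\X$ has an interior point, the subdifferential sum rule \cite[Theorem 23.8]{Rock} gives $s_i^*\in\partial h_i(\xs)$ such that the vectors $\alpha_i^*=-\nabla g_i(\xs)-s_i^*$ sum to zero. Take the center $(c,\alpha^*)$ with $c=c_\Delta$.

For the smooth term, (\ref{eqn:y}) and two uses of strong convexity give
\begin{align*}
y_i^T(q_i-c)&\geq g_i(q_i)-g_i(c)+\frac{m_{g_i}}{2}\|q_i-c\|^2-\beta_ir\|q_i-c\|\\
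&\geq g_i(\xs)-g_i(c)+\nabla g_i(\xs)^T(q_i-\xs)+\frac{m_{g_i}}{2}\|q_i-\xs\|^2-\frac{\beta_i^2r^2}{2m_{g_i}}.
\end{align*}
The subgradient $s_i$ has no a priori bound, so we move the rounding error onto the comparison point. Since $q_i-c=x_i-(c-e_i)$,
\begin{align*}
s_i^T(q_i-c)&\geq h_i(x_i)-h_i(c-e_i)\\
&\geq h_i(\xs)+(s_i^*)^T(q_i-\xs)-\frac{\Delta}{2}\|s_i^*\|_1-h_i^\Delta(c).
\end{align*}
The subgradient inequality also gives $g_i(c)+h_i^\Delta(c)\geq f_i(\xs)-(\alpha_i^*)^T(c-\xs)+\frac{\Delta}{2}\|s_i^*\|_1$. Summing over $i$ shows that $\frac{\Delta}{2}\sum_i\|s_i^*\|_1\leq m\varepsilon_\Delta$.

Insert these estimates into (\ref{eqn:energy}). The linear terms cancel because $\sum_i(\alpha_i^*)^T(q_i-c)=\sum_i(\alpha_i^*)^T(q_i-\xs)$. We obtain
\begin{equation}
\label{eqn:step}
V_k-V_{k+1}\geq\sum_i\frac{m_{g_i}}{2}\|q_i-\xs\|^2-2m\varepsilon_\Delta-\frac{m\kappa^2r^2}{2}.
\end{equation}
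Summing over the first $k$ iterations proves the bound.

{\it Agreement:} By (\ref{eqn:step}), $V_k=O(k)$, so $\|\alpha^k\|=O(\sqrt{k})$. The claim follows from (\ref{eqn:avg}), since the graph is connected.

{\it Settling:} We find $c\in\R^M$ and $\tau>0$ such that
\begin{equation}
\label{eqn:point}
s^T(Q(x)-c)\geq\tau\|s\|-C(1+\|x\|)\quad\text{for all $i$, $x$ and $s\in\partial h_i(x)$.}
\end{equation}
This suffices. Indeed, with the center $(c,0)$, inequalities (\ref{eqn:y}), (\ref{eqn:energy}) and (\ref{eqn:point}) and strong convexity give
$$V_k-V_{k+1}\geq D_k+\sum_i\left(\tau\|s_i\|+m_{g_i}\|q_i-c\|^2-C(1+\|q_i\|)\right),$$
so Lemma \ref{lem:settle} applies. The bound on $\tilde{x}_Q^*$ then follows from the first claim.

Suppose first that $\X$ contains the cube of side $\Delta+2\tau$ centered at $c$. The point $x'=c-(Q(x)-x)+\tau\operatorname{sign}(s)$ lies in this cube, and
$$s^T(Q(x)-c)-\tau\|s\|_1=s^T(x-x')\geq h_i(x)-h_i(x').$$
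Since $h_i$ has an affine minorant and is bounded above on the cube, (\ref{eqn:point}) follows.

Now let $\X$ be a polytope containing the cube of side $\Delta$ centered at $c_0$. Let $x$ lie on a facet with outer unit normal $\eta$. Then $\eta^T(x-c_0)\geq\frac{\Delta}{2}\|\eta\|_1$. Also $\eta^T(x-Q(x))\leq\frac{\Delta}{2}\|\eta\|_1$, and by the rule for ties this inequality is strict if $\eta$ has a positive entry. Hence $\eta^T(Q(x)-c_0)\geq0$, with equality only if $\eta^T1_M<0$.

There are finitely many pairs $(\eta,Q(x))$. So for $c=c_0+\delta1_M$ with $\delta>0$ small, all the numbers $\eta^T(Q(x)-c)$ are at least some $\tau>0$. Every $s\in\partial I_\X(x)$ is a nonnegative combination of the normals of the facets through $x$. Therefore $s^T(Q(x)-c)\geq\tau\|s\|$.
\end{IEEEproof}

\begin{remark}
By (\ref{eqn:linear}), the consensus error on a fixed set with nonempty interior is $O(\sqrt{\Delta})$ as $\Delta\to0$. Section \ref{sec:examples} gives a fixed set in $\R^3$, and quadratic objectives with bounded coefficients, for which it is at least $\sqrt{\Delta}/3$.
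\end{remark}

\subsection{Divergence Results: Narrower Sets}
We now show that the side length $\Delta$ cannot be reduced. The construction uses quadratic objectives that make one group of variables follow a prescribed affine function of another. The next lemma bounds the error in this mechanism.

\begin{lemma}
\label{lem:follow}
Let $U$ be a subspace of $\R^M$, let $Y\subset U$ be nonempty, closed and convex, and let $z\in U$ and $S>0$. Let $A:U\to U^\perp$ be affine and $\lambda$-Lipschitz. Given $w'\in U$ and $w''\in U^\perp$, let $(u,v)$ minimize
$$\frac12\|u-z\|^2+\frac{S}{2}\|v-A(u)\|^2+\frac12\|u-w'\|^2+\frac12\|v-w''\|^2$$
over $Y\times U^\perp$, and let $\hat{u}$ be the projection of $(z+w')/2$ onto $Y$. Then
$$\|u-\hat{u}\|\leq\frac{\lambda}{2}\|A(\hat{u})-w''\|,\qquad\|v-A(u)\|\leq\frac1S\|A(u)-w''\|.$$
\end{lemma}
\begin{IEEEproof}
Minimizing over $v$ gives $v-A(u)=(w''-A(u))/(1+S)$. It follows that $u$ minimizes $\|u-(z+w')/2\|^2+\psi(u)$ over $Y$, where $\psi(u)=\frac{S}{2(1+S)}\|A(u)-w''\|^2$ is convex. Adding the variational inequalities for $u$ and $\hat{u}$ gives
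$$2\|u-\hat{u}\|^2\leq\nabla\psi(u)^T(\hat{u}-u)\leq\nabla\psi(\hat{u})^T(\hat{u}-u).$$
Finally, $\|\nabla\psi(\hat{u})\|\leq\lambda\|A(\hat{u})-w''\|$.
\end{IEEEproof}

A \emph{counter machine} is a finite program acting on finitely many nonnegative integer counters. Each instruction increments a counter, decrements a counter known to be positive, branches on whether a counter is zero, or halts. On input $\ell$, the first counter starts at $\ell$ and the others at $0$. There is a counter machine whose set of halting inputs is undecidable \cite{Minsky}.

\begin{theorem}
\label{thm:narrow}
Fix $\Delta>0$, $\rho>0$, $\theta\in(0,1)$ and a counter machine. There are a dimension $M$, a rotated box $\X\subset\R^M$ containing a cube of side $\theta\Delta$, strongly convex quadratics $g_1,g_2$, and $b\in\R^M$ with the following property. For an integer $\ell\geq0$, let two agents run the QC-ADMM from $x^0=\alpha^0=0$ with
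$$f_1(x)=g_1(x)-\ell b^Tx+I_\X(x),\qquad f_2(x)=g_2(x)+\ell b^Tx+I_\X(x).$$
\begin{enumerate}
\item {\it Divergence:} if the machine does not halt on input $\ell$, then $\liminf_k\|\alpha^k\|/k>0$ and $\liminf_k\|\bar{q}_1^k-\bar{q}_2^k\|>0$.
\item {\it Number of iterations:} if it halts after $T$ steps, then the run converges to a consensus in finitely many iterations, but not in fewer than $T$.
\end{enumerate}
All the data are rational if $\Delta$ and $\rho$ are.
\end{theorem}
\begin{IEEEproof}
If $(x^k,\alpha^k)$ is a run with resolution $1$ and parameter $\frac12$, then $(\Delta x^k,2\rho\Delta\alpha^k)$ is a run with resolution $\Delta$, parameter $\rho$ and objectives $2\rho\Delta^2f_i(\cdot/\Delta)$. We may therefore take $\Delta=1$ and $\rho=\frac12$, and use (\ref{eqn:two}).

The counters will be stored in multipliers that press the two agents against opposite facets of $\X$. Agent 2 announces the current instruction. Agent 1 executes it and announces which branch was taken.

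{\it The program:} Add a clock counter that is incremented before every original instruction. Choose a power $n\geq16$ of $4$ with $1-4/n\geq\theta$, and put $\gamma=\frac12-\frac2n$. Represent each counter by a \emph{register} in $\mathbb{Z}^n$ whose entries all equal its value. Replace each increment or decrement by $n$ instructions that change one entry at a time.

View the resulting program as a directed graph on its instructions. A test has two outgoing arcs, a halt has none, and every other instruction has one. Let $p_0,p_1,\dots$ be the instructions executed, $a_t$ the arc taken from $p_t$, and $\nu_t$ the contents of all registers before $p_t$. The entries of a register are nonnegative, differ by at most $1$, and are equal whenever it is tested. If the machine never halts, the entries of the clock register grow at least linearly in $t$.

{\it The constraint set:} Let $K$ be a large integer. The space $\R^M$ has a start coordinate $o$, one coordinate for each arc, $K$ coordinates for each instruction, and $n$ coordinates for each register. We call the arc and instruction coordinates \emph{bits}. For a coordinate or a block of coordinates $B$, let $\chi_B$ be its indicator vector, and let $[x]_B$ be the mean of the entries of $x$ on $B$. We regard $\nu_t$ as a vector of $\R^M$ supported on the registers.

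Define $\X$ by requiring the start coordinate and all bits to lie in $[\frac38,\frac{11}{8}]$, and each register block $x_R$ to satisfy
$$|[x]_R|\leq\gamma,\qquad|\omega_j^Tx_R|\leq\sqrt{n}\quad(1\leq j<n).$$
Here $\omega_1,\dots,\omega_{n-1}$ is an orthonormal basis of $1_n^\perp$. The normalized nonconstant rows of a Sylvester--Hadamard matrix give a rational choice. Then $\X$ is a rotated box. The register constraints hold on $[-\gamma,\gamma]^n$, so $\X$ contains a cube of side $2\gamma\geq\theta$.

{\it The objectives:} Agent 1 \emph{reads} the instruction bits and \emph{writes} the arc bits, and agent 2 does the opposite. Let $U_i$ be spanned by $\chi_o$, the unit vectors of the bits that agent $i$ reads, and the vectors $\chi_R$ of all registers. The set $\X$ is the product of a box $Y_i\subset U_i$ and a box in $U_i^\perp$.

For an instruction $p$, a register $R$ and an arc $a$, define the affine functions
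$$\sigma_p=4\big([u]_p-\tfrac38\big),\quad\sigma_R=8\big(\gamma-[u]_R\big)\quad\text{on }U_1,\qquad
\sigma_a=4\big(u_a-\tfrac38\big),\quad\sigma_o=2\big(\tfrac54-u_o\big)\quad\text{on }U_2.$$
For an arc $a$ leaving $p$, put
$$\phi_a=\begin{cases}
\sigma_p+\sigma_R-\frac32,&\text{if $a$ is the zero branch of a test of $R$},\\
\sigma_p-\sigma_R-\frac12,&\text{if $a$ is the nonzero branch of a test of $R$},\\
\sigma_p-\frac12,&\text{otherwise}.
\end{cases}$$
For an instruction $p$, put $\phi_p=\sum_{a\text{ enters }p}\sigma_a-\frac12$, and add $\sigma_o$ to it if $p=p_0$.

We next define affine maps $A_i:U_i\to U_i^\perp$. The vector $A_2(u)$ equals $\frac12+K^{-2}\phi_p(u)$ on each bit of the instruction $p$, and is zero on the registers. The vector $A_1(u)$ equals $\frac12+K^{-2}\phi_a(u)$ on the bit of the arc $a$, and its register part is
$$\sum_p\xi_p\,\sigma_p(u)\Big(\chi_{j(p)}-\frac1n\chi_{R(p)}\Big).$$
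The sum is over the instructions $p$ that change an entry $j(p)$ of a register $R(p)$, with $\xi_p=-\frac32$ for an increment and $\xi_p=\frac12$ for a decrement.

Let $z_i\in U_i$ equal $\frac32$ at $o$ and $\frac14$ on the bits that agent $i$ reads. On every register coordinate let $z_1=2\gamma-\frac14$ and $z_2=-2$. Set
$$g_i(u+v)=\frac12\|u-z_i\|^2+\frac{K^3}{2}\|v-A_i(u)\|^2,\qquad u\in U_i,\ v\in U_i^\perp.$$
These are strongly convex rational quadratics. Finally, let $b=\frac12\chi_R$ for the first register $R$, so that $\ell b=\nu_0/2$.

{\it The trajectory:} We claim that, for $K$ large enough independently of $\ell$, and for all $t\geq0$,
\begin{equation}
\label{eqn:traj}
\begin{aligned}
q_1^{2t+1}&=\chi_o,&q_2^{2t+1}&=\chi_o+\chi_{a_{t-1}}+\chi_{p_t},\\
q_1^{2t+2}&=\chi_o+\chi_{p_t}+\chi_{a_t}+\nu_t-\nu_{t+1},\qquad&q_2^{2t+2}&=\chi_o.
\end{aligned}
\end{equation}
Terms with an undefined instruction or arc are zero, and $\nu_t$ stays constant after a halt.

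The claim implies the theorem. On the registers it gives $\alpha_1^k=\frac12(\nu_0-\nu_{\lfloor k/2\rfloor})$, and $\bar{q}_1^k-\bar{q}_2^k=2\alpha_1^k/k$ by (\ref{eqn:two}). The growth of the clock thus proves the first statement. If $p_t$ is a halt, the two messages differ for $1\leq k\leq2t+2$ and both equal $\chi_o$ afterwards. This proves the second.

Assume that (\ref{eqn:traj}) holds through iteration $k\geq0$. By (\ref{eqn:two}), $x_i^{k+1}$ minimizes $g_i(x)+\frac12\|x-w_i\|^2$ over $\X$, where
$$w_1=q_2^k-\alpha_1^{k-1}+\ell b,\qquad w_2=q_1^k-\alpha_2^{k-1}-\ell b,\qquad\alpha^{-1}=0.$$
Write $w_i=w_i'+w_i''$ with $w_i'\in U_i$ and $w_i''\in U_i^\perp$. Let $\hat{u}_i$ be the projection of $(z_i+w_i')/2$ onto $Y_i$. We first show that the \emph{ideal update} $\hat{u}_i+A_i(\hat{u}_i)$ rounds to the claimed $q_i^{k+1}$.
\begin{itemize}
\item {\it Start coordinate.} Here $w_i=0$ if $k=0$, and $w_i=1$ otherwise. So $\hat{u}_i$ is $\frac34$ or $\frac54$, and rounds to $1$. Also $\sigma_o=1$ if $k=0$, and $\sigma_o=0$ otherwise.

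\item {\it Read bits.} Fix a bit, and let $\pi^l$ be the value its writer sends at iteration $l$, with $\pi^l=0$ for $l\leq0$. By (\ref{eqn:traj}), no two consecutive values are $1$, and the reader sends $\pi^{l-1}$. The writer's multiplier therefore telescopes to $\pi^l/2$. So the entry of $w_i$ is $\pi^{k-1}/2$ for the writer and $\pi^k+\pi^{k-1}/2\in\{0,\frac12,1\}$ for the reader. The reader's entry of $\hat{u}_i$ is $\frac38+\pi^k/4$. This rounds to $\pi^k$, and the corresponding $\sigma_p$ or $\sigma_a$ equals $\pi^k$.

\item {\it Registers.} Let $t=\max\{0,\lfloor(k-1)/2\rfloor\}$. On the registers, $w_1=\nu_t/2$ and $w_2=q_1^k-\nu_t/2$. Since $[w_2]_R\leq1/n$, every register entry of agent 2's ideal update is $-\gamma$, which rounds to $0$. For agent 1,
$$[\hat{u}_1]_R=\min\left\{\gamma,\ \gamma-\tfrac18+\tfrac14[\nu_t]_R\right\}\in\left[\gamma-\tfrac18,\gamma\right].$$
Hence $\sigma_R\in[0,1]$. When $R$ is tested, $\sigma_R$ is $1$ if the counter is zero and $0$ otherwise. The register part of $A_1(\hat{u}_1)$ vanishes unless $k=2t+1$ and $p=p_t$ changes an entry. In that case entry $j(p)$ of the ideal update is $[\hat{u}_1]_{R(p)}+\xi_p(1-\frac1n)$. This is within $\frac13$ of $-1$ for an increment, and of $1$ for a decrement. All other register entries lie in $[0,\frac12-\frac1{2n}]$ in every case. The rounded register part is thus $\nu_t-\nu_{t+1}$ for odd $k$ and zero for even $k$.

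\item {\it Written bits.} With these values of the $\sigma$'s, $\phi_a=\frac12$ if $k$ is odd and $a=a_{(k-1)/2}$, and $\phi_p=\frac12$ if $k$ is even and $p=p_{k/2}$. Every other $\phi$ lies in $[-\frac32,-\frac12]$. So each entry $\frac12+K^{-2}\phi$ rounds as claimed.
\end{itemize}

{\it The true update:} Apply Lemma \ref{lem:follow} with $S=K^3$, dropping the constraints on $v$ for the moment. The implied constants below depend only on $n$ and the program, and not on $K$, $k$ or $\ell$. The entries of $A_i(\hat{u}_i)$ are $O(1)$. So are those of $w_i''$, because the mean of each register has been removed from it.

The dimension of $U_1^\perp$ does not depend on $K$, and $\|\nabla\sigma_p\|=4/\sqrt{K}$. So for agent 1 we have $\lambda=O(K^{-1/2})$ and $\|A_1(\hat{u}_1)-w_1''\|=O(1)$. The linear part of $A_2$ has $O(K)$ rows of norm $O(K^{-2})$. So for agent 2 we have $\lambda=O(K^{-3/2})$ and $\|A_2(\hat{u}_2)-w_2''\|=O(\sqrt{K})$. For both agents it follows that
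$$\|u-\hat{u}_i\|=O(K^{-1/2}),\qquad\|v-A_i(u)\|=O(K^{-5/2}).$$

Each written bit of $u+v$ is therefore $\frac12+K^{-2}\big(\phi(\hat{u}_i)+O(K^{-1/2})\big)$, where $|\phi(\hat{u}_i)|\geq\frac12$. Every other entry is within $O(K^{-1/2})$ of its ideal value, which is at distance at least $\frac1{2n}$ from all rounding thresholds. For large $K$, the vector $u+v$ thus rounds as the ideal update does.

It also satisfies the dropped constraints, since its written bits are close to $\frac12$ and each register block of $v$ has norm at most $\frac32+O(K^{-1/2})<\sqrt{n}$. Hence $x_i^{k+1}=u+v$, and (\ref{eqn:traj}) holds at iteration $k+1$.
\end{IEEEproof}

\begin{remark}
Consider quadratic objectives on a polytope, with all data rational. If the polytope contains a cube of side $\Delta$, convergence is decidable: by Theorem \ref{thm:wide}, it suffices to run the algorithm exactly until a state repeats. If only a cube of side $\theta\Delta$ is guaranteed, both convergence and boundedness of the multipliers are undecidable. Moreover, no computable function of the data bounds the number of iterations of the convergent runs. This holds for a single fixed optimization problem, since $f_1+f_2$ does not depend on $\ell$.
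\end{remark}

\begin{remark}
Theorem \ref{thm:narrow} extends to every connected bipartite graph. Give agent $i$ the objective $d_if_1$ or $d_if_2$ according to its side. By (\ref{eqn:alg}), each side then reproduces the messages of one of the two agents.
\end{remark}

\begin{remark}
The threshold is sharp over the class of convex sets, but particular narrow sets can be harmless. Let all $h_i=I_\X$. Suppose there is a point $c$ such that replacing any entry of a point of $\X$ by that of $c$ gives a point of $\X$. Axis-parallel boxes and $\ell_p$-balls have this property. Every normal $s$ at $x$ then satisfies $s_j(x_j-c_j)\geq0$ for all $j$, so $s^T(Q(x)-Q(c))\geq0$. Lemma \ref{lem:energy} with the center $(Q(c),0)$ gives $V_k=O(k)$, and hence agreement at every resolution.
\end{remark}

\subsection{Convergence Results: A Constraint Held by One Agent}
In Theorem \ref{thm:narrow}, the two agents exert large normal forces that cancel each other. This cannot happen if only one agent has a non-smooth term. Removing a common constraint from all agents but one does not change problem (\ref{eqn:problem}), and it has the following effect on the algorithm.

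\begin{theorem}
\label{thm:single}
Let $h_1$ be any closed proper convex function, and let $h_i=0$ for $i\geq2$. Then for all $\Delta,\rho>0$, every run of the QC-ADMM has the following properties.
\begin{enumerate}
\item {\it Consensus error:} for a center that depends only on the objectives, and for all $k\geq1$,
$$\mathcal{E}_k\leq2\kappa^2M\Delta^2+\frac{2V_0}{mk}.$$
\item {\it Settling:} the run settles, and $\|\tilde{x}_Q^*-\xs\|\leq\kappa\sqrt{2M}\,\Delta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We again omit the superscript $k+1$ on local variables.

{\it Consensus error:} Optimality of $\xs$ gives $s^*=-\sum_i\nabla g_i(\xs)\in\partial h_1(\xs)$. Take the center $(\xs,\alpha^*)$, where $\alpha_1^*=-\nabla g_1(\xs)-s^*$ and $\alpha_i^*=-\nabla g_i(\xs)$ for $i\geq2$. Put $\delta_i=\|q_i-\xs\|$. By (\ref{eqn:y}),
\begin{equation}
\label{eqn:smooth}
(y_i-\nabla g_i(\xs))^T(q_i-\xs)\geq m_{g_i}\delta_i^2-\beta_ir\delta_i,\qquad\|y_i-\nabla g_i(\xs)\|\leq\beta_i(\delta_i+r).
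\end{equation}
Summing the blocks of (\ref{eqn:opt}) eliminates the multipliers and determines the only subgradient:
\begin{equation}
\label{eqn:force}
s_1-s^*=-\sum_i(y_i-\nabla g_i(\xs))-\rho{\bf 1}^TL_+(q^{k+1}-q^k).
\end{equation}
Since $\|{\bf 1}e_1\|^2_{L_+}=2\|e_1\|^2\sum_id_i$, Young's inequality gives
$$\rho({\bf 1}e_1)^TL_+(q^{k+1}-q^k)\leq\frac{D_k}{2}+\rho\|{\bf 1}e_1\|_{L_+}^2\leq\frac{D_k}{2}+r^2\sum_i\beta_i.$$
Monotonicity of $\partial h_1$ gives $(s_1-s^*)^T(x_1-\xs)\geq0$. Therefore
$$(s_1-s^*)^T(q_1-\xs)\geq(s_1-s^*)^Te_1\geq-\frac{D_k}{2}-\sum_i\beta_i(r\delta_i+2r^2).$$
Insert this and (\ref{eqn:smooth}) into (\ref{eqn:energy}). Using $\beta_i\geq m_{g_i}$, we get
\begin{align}
V_k-V_{k+1}&\geq\frac{D_k}{2}+\sum_i\left(m_{g_i}\delta_i^2-2\beta_ir\delta_i-2\beta_ir^2\right)\nonumber\\
&\geq\frac{D_k}{2}+\sum_i\frac{m_{g_i}}{2}\delta_i^2-4m\kappa^2r^2.\label{eqn:single}
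\end{align}
Summing over the first $k$ iterations proves the bound.

{\it Settling:} By (\ref{eqn:smooth}) and (\ref{eqn:force}), $\|s_1\|\leq C(1+\sum_i\delta_i+\sqrt{D_k})$. So (\ref{eqn:single}) implies (\ref{eqn:drift}), and Lemma \ref{lem:settle} applies.
\end{IEEEproof}

\begin{remark}
The bound on the consensus value does not involve $h_1$. It covers equality constraints and other sets with empty interior, as well as any regularizer assigned in full to one agent. The only coordination required is the choice of that agent.
\end{remark}

\section{Examples}
\label{sec:examples}
The following instances can be checked by hand. Both use (\ref{eqn:two}) with $x^0=\alpha^0=0$ and $h_1=h_2=I_\X$.

{\it Error of order $\sqrt{\Delta}$:} Let
$$\X=\{(u,v,z)\in\R^3:\max\{|u|,v^2\}\leq z\leq1\},$$
which contains a cube of side $\frac12$. For an integer $j\geq1$, let $\Delta=1/(4j^2)$ and $a=j\Delta=\sqrt{\Delta}/2$. Take $g_i(x)=\frac12\|x-(\pm(1+\Delta),a,-1)\|^2$, with opposite signs for the two agents.

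Suppose that $\alpha^k=0$ and $q_1^k=q_2^k=(0,a_k,0)$ with $0\leq a_k\leq a$. Then $x_i^{k+1}$ is the projection onto $\X$ of
$$\Big(\pm\frac{1+\Delta}{2},\ \frac{a+a_k}{2},\ -\frac12\Big)=\Big(\pm\frac{\Delta}{4},\ \frac{a+a_k}{2},\ \frac{\Delta}{4}\Big)+\Big(\frac12+\frac{\Delta}{4}\Big)(\pm1,0,-1).$$
The first vector on the right lies in $\X$, because $a^2=\Delta/4$, and the second is an outer normal there. So the first vector is the projection. Both agents round it to $(0,a_{k+1},0)$ with $a_{k+1}=Q((a+a_k)/2)$, and $\alpha^{k+1}=0$. Since ties are rounded up, the run converges to the consensus $(0,a,0)$.

The optimum is the projection of $(0,a,-1)$ onto $\X$. It equals $(0,v,v^2)$ with $3v+2v^3=a$, so $v\leq a/3$ and
$$\|\tilde{x}_Q^*-\xs\|\geq\frac{2a}{3}=\frac{\sqrt{\Delta}}{3}.$$
The exponent in Theorem \ref{thm:wide} is therefore optimal. The hypotheses of \cite[Theorem 3]{ZHC} hold here, but its bound $\sqrt3\,\Delta$ is exceeded for all $j\geq3$. If agent 2 drops the constraint, Theorem \ref{thm:single} bounds the error by $2\sqrt6\,\Delta$.

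{\it Disagreement on a simplex:} Let $\Delta=1$ and $\X=\{(u,v):u,v\geq0,\ u+v=\frac9{10}\}$. Take $g_1(x)=\frac12\|x-(\frac14,0)\|^2$ and $g_2(x)=\frac{19}{2}\|x\|^2$.

Projection onto $\X$ preserves the difference $d=u-v$ when $|d|\leq\frac9{10}$. The projected point rounds to $(1,0)$ if $d\geq\frac1{10}$, to $(0,1)$ if $d\leq-\frac1{10}$, and to $(0,0)$ otherwise. Let $\pi^k$ be the difference of the two entries of $q_1^k$, and let $S^k=\sum_{l=1}^k\pi^l$, with $S^{-1}=S^0=0$. As long as agent 2 has sent only $(0,0)$, the differences of the two iterates are
$$d_1^{k+1}=\frac{1-2S^{k-1}}{8},\qquad d_2^{k+1}=\frac{2\pi^k+S^{k-1}}{40}.$$
This gives the following values.
$$\begin{array}{c|rrrrrrr}
k&1&2&3&4&5&6&7\\\hline
\pi^k&1&1&-1&-1&-1&1&1\\
S^k&1&2&1&0&-1&0&1\\
40\,d_2^{k+1}&2&3&0&-1&-2&1&2
\end{array}$$
The pair $(S^{k-1},S^k)$ is the same at $k=1$ and $k=7$, and $|d_2^k|<\frac1{10}$ throughout. So agent 2 always sends $(0,0)$, while the messages of agent 1 have period $6$ and mean $(\frac12,\frac12)$. The multiplier $\alpha_1^k$ gains $(\frac32,\frac32)$ in every period.

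The endpoints of the segment are never reached. After translating the instance and its starting point by $(j,j)$ and rescaling, the same failure occurs on the probability simplex with $\Delta=1/(2j+\frac9{10})$, for every integer $j\geq0$. It therefore occurs at arbitrarily fine resolutions.

\section{Conclusion}
\label{sec:conclusion}
A shared convex constraint is safe for the QC-ADMM once it is one quantization cell wide, at the price of an error of order $\sqrt{\Delta}$. No smaller width guarantees agreement, or even that convergence is decidable. Assigning the constraint to a single agent removes the width requirement and gives an error of order $\Delta$.

Three questions remain open.
\begin{enumerate}
\item The dimension in Theorem \ref{thm:narrow} grows as $\theta\to1$. We do not know the threshold in a fixed dimension $M\geq2$.
\item For a set that is not a polytope and whose largest cube has side exactly $\Delta$, we proved agreement and the error bound, but not settling.
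\item Theorem \ref{thm:single} singles out one agent. A symmetric modification with the same messages and the same $O(\Delta)$ error would be useful in anonymous networks.
\end{enumerate}

\end{document}
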